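# Symmetry against Induction: Which Laws Can an Exchangeable Bayesian Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin has proposed that Bayesians choose priors that converge to the truth almost everywhere, in a topological sense, and has used this norm in justifying the inference to "all ravens are black". Bayesians in the tradition of de Finetti and Carnap accept another constraint, exchangeability, which is often credited with making induction work. I show that the two conflict once laws involve relations. Take a universal law whose models can be placed side by side, and data that record one binary relation the law does not mention. If the law has disjoint $n$-amalgamation for every $n$, any exchangeable prior can be altered arbitrarily little so that it stays exchangeable and learns the law on every stream that obeys it. Otherwise, every exchangeable prior that gives any weight to a certain computable measure is radically counterinductive. On a comeager set of the streams that obey the law, it comes arbitrarily close to certainty that the law is false. For binary relations, the first case comprises exactly the two-variable laws, so transitivity falls under the second. Laplace's rule, and even a single IID hypothesis, can cause the same failure. I also determine how much predictive accuracy an exchangeable Bayesian must give up to avoid it. The price in logarithmic loss is linear for one law, barely superlinear for all laws at once, and $n\log n$ if counterinduction is to be excluded at every stage.

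Keywords: Enumerative Induction, Exchangeability, Inductive Logic, Learning Theory, Amalgamation, Convergence.

## 1 Introduction

A justification of induction should say which generalizations it covers and which inquirers can act on it. Lin (2022) gives one for *full* enumerative induction, which concludes that all ravens are black without assuming random sampling. He requires an inquirer to achieve the best available mode of convergence to the truth. This includes convergence on topologically almost all data streams. He then urges Bayesians to select their priors by the same standard.

Many generalizations concern relations among individuals. Here is a typical inference:

> (Relational Enumerative Induction) Among the individuals examined so far, $R$ has been transitive; so $R$ is transitive.

A non-Bayesian can treat this like the ravens, accepting the law until it is refuted. But a Bayesian usually has further commitments. Consider these three:

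> (Symmetry) The prior is exchangeable: the order of observations makes no difference.
>
> (Open-Mindedness) The prior gives some weight, however small, to each computable exchangeable model of the data.
>
> (Convergence) On almost all streams that obey the law, credence in the law tends to 1.

This paper determines when the three can be held together.

The background is as follows. Carnap's (1952) exchangeable priors give universal laws probability zero. Hintikka (1966) corrected this for *monadic* languages by reserving probability for the laws; see also Zabell (1996). Exchangeable priors for relations go back to Gaifman (1964) and are studied at length by Paris and Vencovská (2015). Any prior converges to the truth about the stream with probability one by its own lights (Gaifman and Snir 1982). But that guarantee allows failure on topologically almost all streams.

The known negative results leave our question open. Putnam's (1963) argument concerns computable inquirers, whereas the inquirer here need not be computable. Good (1967) exhibits a particular prior for which an instance disconfirms a law. Freedman (1965) shows that *most* priors behave badly, and Belot (2013) finds comeager failure for hypotheses that no finite evidence can settle either way. Closest to the present topic, Ackerman, Freer, and Patel (2016) characterize the countable structures on which an exchangeable measure can concentrate. It is also well known that exchangeable models fit sparse networks poorly (Orbanz and Roy 2015). But no law considered below is forced to have probability zero, and each can be learned by *some* exchangeable prior.

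The obstacle I find has a different source:

1. (Observation) Exchangeability treats the data as a random sample from a population. Under that treatment, a relational law acquires statistical consequences.
2. (Crux) Data can contradict those consequences without containing a counterexample. If a rival hypothesis predicts such data well enough, no allocation of prior probability to the law can compensate.
3. (Result) For a broad class of laws, this happens exactly when the law fails a decidable amalgamation condition.

Section 2 explains the results informally, sections 3 and 4 supply definitions, and sections 5 and 6 state the theorems. Appendix A contains the proofs, and appendix B discusses their limits. Defined terms appear in **boldface**.

## 2 Informal Sketch of Main Results

Suppose each pair of people is recorded as friends, enemies, or strangers. The law under test says that an enemy of an enemy is a friend. If it holds, the enemies of any one person are mutual friends. So a random sample that turns up many enemies should also turn up friends.

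Now let the data show one isolated pair of enemies in every twenty people, and no two people who are friends. There is no counterexample. Yet these data are exponentially unlikely under *every* exchangeable model of the law, while Laplace's rule of succession predicts them well. An exchangeable Bayesian who gives any weight to Laplace's rule therefore converges to certainty that the law is false (theorem 5.3).

The first main result, theorem 5.1, shows how general this is. Consider three individuals with $Rab$, $Rbc$, and not $Rac$. Each pair is consistent with transitivity, but the three pairs cannot be combined consistently with it. A law *amalgamates* if this never happens, for any number of individuals. For laws that amalgamate, Symmetry, Open-Mindedness, and Convergence are compatible. For the other laws in the theorem's scope, the first two force the third to fail on a comeager set.

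This yields an argument about an inquirer who asks whether $R$ is transitive, and whose data record one further binary relation:

1. (Normative Premise) She ought to converge to the truth almost everywhere, if that is achievable.
2. (Mathematical Premise) It is achievable, even with an open-minded prior. (By proposition 5.5.)
3. (Mathematical Premise) No open-minded exchangeable prior achieves it. (By corollary 5.2.)
4. *Therefore*, she ought to give up Symmetry or Open-Mindedness.

The second main result, theorem 6.1, concerns the inquirer who keeps Symmetry. She can learn *all* universal laws with a single prior, which extends Hintikka's program to relations. But she must accept worse predictions. The table gives the worst-case excess logarithmic loss after $n$ observations. Each entry has a matching lower bound.

| Requirement | Price |
|---|---|
| Learn one law | order $n$ |
| Learn all laws | any superlinear rate suffices; no linear rate does |
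| Learn all laws and never be counterinductive | $n\log n+O(n)$ |

## 3 Preliminaries: Laws and Convergence

Fix a finite language $L$ of relation symbols, without identity. Write $[n]=\{1,\dots,n\}$.

**Definition 3.1.** A **data sequence** of size $n$ is an $L$-structure on $[n]$, whose element $i$ is the $i$-th observation. A **stream** $X$ is an $L$-structure on the positive integers, and $X_n$ is its restriction to $[n]$. A **law** $\varphi$ is a universal sentence of $L$. A **model** of $\varphi$ is a data sequence that satisfies it, and $|\varphi|$ is the set of streams that satisfy it.

Since identity is absent, a law stays true when observations are deleted or repeated. So every nonempty model extends to a stream in $|\varphi|$. I identify a data sequence with the set of streams extending it. These sets generate the empirical topology, in which $|\varphi|$ is compact.

**Definition 3.2.** A **prior** is a probability measure $P$ on streams that gives every data sequence positive probability. Write $P(\varphi\mid\sigma)$ for $P(|\varphi|\mid\sigma)$. With respect to a law $\varphi$, the prior is:

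- **enumeratively inductive** if $P(\varphi\mid X_n)\to1$ for every $X\in|\varphi|$;
- **generically inductive** if this holds on a comeager subset of $|\varphi|$;
- **never counterinductive** if $P(\varphi\mid\sigma)\ge1/2$ for every nonempty model $\sigma$;
- **generically counterinductive** if $\liminf_n P(\varphi\mid X_n)=0$ on a comeager subset of $|\varphi|$.

The first and third are the properties that Lin derives for the ravens. His almost everywhere convergence permits failure only on a nowhere dense subset of each hypothesis. It therefore implies generic inductiveness.

Lin's state space also contains *Cartesian scenarios*, in which a counterexample exists but is never observed. They need no separate treatment here. Credence in a law is at most credence that the stream obeys it, so my negative results apply to any prior on his states through its marginal on streams. For the positive results, give the Cartesian scenarios probability zero. An enumeratively inductive prior then fails only in those scenarios. So it converges almost everywhere and on a maximal domain, just as for the ravens.

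## 4 Preliminaries: Symmetry and Amalgamation

**Definition 4.1.** A measure on streams is **exchangeable** if it is invariant under permutations of the observations. A prior $P$ **gives weight** to a measure $Q$ if $P\ge wQ$ for some $w>0$. It is **open-minded** if it gives weight to every exchangeable probability measure $Q$ for which $\sigma\mapsto Q(\sigma)$ is computable. Its **regret** against $Q$ is

$$r_n(P,Q)=\max_{|\sigma|=n}\log\frac{Q(\sigma)}{P(\sigma)}.$$

Regret is the worst-case excess of cumulative logarithmic loss. It is bounded above when $P$ gives weight to $Q$.

**Definition 4.2.** A **sum** is an operation that joins any data sequences $\sigma_1,\dots,\sigma_r$ as consecutive blocks of one data sequence $\sigma_1\oplus\dots\oplus\sigma_r$. It must commute with deleting observations, where a block that becomes empty is dropped. A law is **modular** if it has a nonempty model and, for some sum, every sum of its models is a model.

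The simplest sum is the **disjoint union** $\sqcup$, in which no relation holds across blocks. Under it, the raven law, symmetry, transitivity, and triangle-freeness are modular. Being a total preorder is modular under the ordinal sum. Every sum is computable, since it is determined by its values on inputs of bounded total size.

**Definition 4.3.** A **boundary** for $\varphi$ is a nonempty finite structure whose proper substructures all satisfy $\varphi$. A **filling** of it is a structure on the same points that has the same proper substructures and satisfies $\varphi$. The law **amalgamates** if every boundary has a filling.

This is the property known as disjoint $n$-amalgamation for all $n$ (Crane and Towsner 2018). It is decidable, because a boundary with more points than $\varphi$ has variables is its own filling. For a modular law, boundaries with one or two points always have fillings.

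**Proposition 4.4.** *A modular law that mentions only unary and binary symbols amalgamates if and only if it is equivalent to a universal sentence with two variables.*

*Proof.* On three or more points, the proper substructures determine all unary and binary facts. So the law amalgamates exactly when every minimal counterexample has at most two points. In that case it is equivalent to the statement that every pair $(x,y)$ has the atomic diagram of a two-point model. Conversely, minimal counterexamples to a two-variable law have at most two points. □

## 5 Which Laws: The Dichotomy

Here is the first main result.

**Theorem 5.1 (Dichotomy).** *Let $\varphi$ be a modular law, and suppose $L$ contains a binary symbol that does not occur in $\varphi$.*

1. *If $\varphi$ amalgamates, then for every exchangeable prior $Q$ and every $\varepsilon>0$, some exchangeable prior $P\ge(1-\varepsilon)Q$ is enumeratively inductive for $\varphi$.*
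2. *If $\varphi$ does not amalgamate, then there are a computable exchangeable probability measure $Q$ and a constant $c>0$ with the following property. Every exchangeable prior $P$ with $r_n(P,Q)\le cn$ for all large $n$ is generically counterinductive for $\varphi$.*

Part 1 needs neither modularity nor the extra symbol.

**Corollary 5.2.** *Under the hypotheses of theorem 5.1, some open-minded exchangeable prior converges to the truth about $\varphi$ almost everywhere if and only if $\varphi$ amalgamates. Otherwise every such prior is generically counterinductive for $\varphi$.*

*Proof.* Apply part 1 to a mixture of all computable exchangeable probability measures. The mixture is a prior, because one of its components decides each atomic fact by a fair coin. The rest follows from part 2. □

The next theorem needs no extra symbol and uses a familiar rival. Let $L=\{E,F\}$, for enmity and friendship. The **enemy law** says that $E$ and $F$ are symmetric and disjoint, that $F$ is reflexive, and that

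$$\forall x\forall y\forall z\,(Exy\wedge Eyz\to Fxz).$$

**Laplace's measure** $\Lambda$ makes everyone her own friend and not her own enemy. It draws three chances uniformly from the simplex. It then uses them to classify each unordered pair independently as enemies, friends, or strangers.

**Theorem 5.3.** *Let $P$ be an exchangeable prior that gives weight to $\Lambda$, or merely has $r_n(P,\Lambda)\le n/200$ for all large $n$. Then every model of the enemy law extends to a stream that obeys the law and along which credence in the law tends to zero exponentially fast. In particular, $P$ is generically counterinductive for that law.*

The same holds with any Dirichlet distribution in place of the uniform one, and so for every Carnapian rule with $0<\lambda<\infty$.

The measures in these two theorems are mixtures of many chance hypotheses. One might hope to keep each hypothesis and merely reduce its weight. That is not always possible.

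**Theorem 5.4.** *In a language with one binary and one ternary symbol, there are a law $\theta$ and a measure $W$, given by IID sampling from one fixed population, such that every exchangeable prior that gives weight to $W$ is generically counterinductive for $\theta$.*

Lin cites the refusal to give a statistical hypothesis probability zero as an example of learning-theoretic reasoning. By theorem 5.4, an exchangeable Bayesian cannot always combine that refusal with almost everywhere convergence.

All these conflicts disappear without Symmetry:

**Proposition 5.5.** *For every prior $Q$, law $\varphi$, and $\varepsilon>0$, some prior $P\ge(1-\varepsilon)Q$ is enumeratively inductive for $\varphi$.*

*Proof.* Let $t(X)$ be the first $n$ at which $X_n$ violates $\varphi$. Choose a nondecreasing unbounded $K$ with $K(1)=0$ and $\int_{t<\infty}K(t)\,dQ\le\varepsilon$. Send each $X$ with $1<t<\infty$ to the stream that follows $X$ through stage $t-1$ and then repeats its first observation forever. Add the image of $K(t)\,dQ$ to $Q$, and normalize. Given a model of size $n$, the odds against $\varphi$ are now at most $1/K(n+1)$. □

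## 6 At What Price: One Law and All Laws

The second main result covers all universal laws, modular or not.

**Theorem 6.1 (Price of Induction).** *Let $Q$ be an exchangeable prior.*

1. *For each law, some exchangeable prior $P$ is enumeratively inductive and never counterinductive for it, with $r_n(P,Q)\le4n$.*
2. *For each positive sequence $g(n)\to\infty$, some exchangeable prior $P$ is enumeratively inductive for all laws, with $r_n(P,Q)\le ng(n)$ for all large $n$.*
3. *Some exchangeable prior $P$ is enumeratively inductive and never counterinductive for all laws, with $r_n(P,Q)\le n\log n+O(n)$.*

*These rates are optimal already for $L=\{E,F\}$. For part 1 this follows from theorem 5.3. Moreover:*

4. *There is an exchangeable probability measure $Q^*$ such that every exchangeable prior $P$ that is generically inductive for all laws has $\limsup_n r_n(P,Q^*)/n=\infty$.*
5. *Every exchangeable prior $P$ that is never counterinductive for any law has $r_n(P,\Lambda)\ge n\log n-O(n)$.*

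The measures $\Lambda$ and $Q^*$ can be made into priors by averaging them with any exchangeable prior. This lowers regret by at most $\log2$.

## 7 Conclusion

For the ravens, symmetry and convergence to the truth are compatible at negligible cost. The dichotomy traces this to amalgamation, a property that even transitivity lacks. Without amalgamation, exchangeability is a substantive premise about sampling, strong enough to outweigh any number of observations without a counterexample. A learning-theoretic Bayesian must then abandon that premise or discount some coherent statistical models at an exponential rate.

## A Proofs

### A.1 The Idea of Proof of Theorem 5.1

For part 2, take a boundary that has no filling, and form a population from many labelled copies of it. A sample that misses one point from each copy obeys the law. A population that really obeys the law produces such samples less efficiently, by a fixed factor *per copy*. The resulting exponential gap outweighs any fixed prior odds.

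For part 1, consider the probability that $Q$ assigns to "the law is false but not yet refuted". I first construct an exchangeable measure of small mass that eventually dominates this probability on every data sequence. That can be done for any law. Amalgamation then allows the new measure to be moved onto $|\varphi|$ without disturbing any law-abiding data.

### A.2 Two Lemmas

For a nonempty finite structure $A$, let $B_A$ be the distribution of the stream produced by independent uniform draws from $A$. If $A$ satisfies $\varphi$, then $B_A$ is concentrated on $|\varphi|$. The first lemma is the comparison of sampling with and without replacement used by Diaconis and Freedman (1980).

**Lemma A.1 (Finite Populations).** *If $P$ is exchangeable and the event $D$ depends only on the first $n$ observations, then*

$$P(D\cap|\varphi|)=\lim_{N\to\infty}\int_{|\varphi|}B_{X_N}(D)\,dP(X).$$

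*So a homogeneous linear inequality among finitely many such events holds for the restriction of $P$ to $|\varphi|$ if it holds under $B_A$ for every model $A$. Likewise, an upper bound on $B_A(D)$ for all models $A$ is an upper bound on $P(D\cap|\varphi|)$.*

*Proof.* The restriction of $P$ to $|\varphi|$ is exchangeable. So, conditional on the first $n$ draws from $[N]$ being distinct, the integral equals $P(D\cap|\varphi|)$. They fail to be distinct with probability at most $n^2/N$. □

Part (b) of the next lemma is a version of the locking argument of Blum and Blum (1975).

**Lemma A.2 (Category).**

*(a) Suppose that, for each $\eta>0$, every model of $\varphi$ extends to a model $\tau$ with $P(\varphi\mid\tau)<\eta$. Then $P$ is generically counterinductive for $\varphi$.*

*(b) If $P$ is generically inductive for $\varphi$, every model extends to a* **lock***: a model such that $P(\varphi\mid\tau)\ge1/2$ for all models $\tau$ extending it.*

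*Proof.* (a) For each $j$, the streams with $P(\varphi\mid X_n)<1/j$ for some $n$ form a dense open subset of $|\varphi|$. On the intersection of these sets, the infimum of the posterior is zero. So is its lower limit, since a posterior that reaches zero stays there.

(b) Suppose no lock extends $\sigma$. Then, for each $j$, the streams with $P(\varphi\mid X_n)<1/2$ for some $n\ge j$ are dense and open in $\sigma\cap|\varphi|$. By Baire's theorem their intersection is not meager in $|\varphi|$, and convergence fails on it. □

### A.3 Proof of the Dichotomy: Laws That Do Not Amalgamate

*Proof of theorem 5.1, part 2.* Let $C$ be a boundary on $[k]$ with no filling. Modularity gives $k\ge3$. Let $C_i$ be $C$ with point $i$ deleted. Let $u$ be a one-point model, and let $V$ be the binary symbol absent from $\varphi$.

*Step 1: a gap for one copy.* Define

$$\beta=\max\ \sum_{i=1}^k t_i\prod_{h\ne i}p_h,$$

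where $p$ ranges over probability vectors on $[k]$, and $t$ over vectors in $[0,1]^k$ with $\sum_i t_i\le k-1$.

Maclaurin's inequality gives $\sum_i\prod_{h\ne i}p_h\le k^{2-k}$. Since $k\ge3$, equality holds only for uniform $p$. At uniform $p$, the displayed sum is at most $(k-1)k^{1-k}$. So the sum is always less than $k^{2-k}$, and compactness yields

$$0<\gamma:=\beta k^{k-2}<1.$$

*Step 2: the measure $Q$.* Fix a nonempty model $\sigma$ and $N\ge2$. Put $\ell=\lceil\log_2(kN)\rceil$ and $s=|\sigma|+\ell$. Assign distinct $\ell$-bit **addresses** to the pairs $(j,i)\in[N]\times[k]$ in lexicographic order. Form

$$G=\sigma\oplus\underbrace{u\oplus\dots\oplus u}_{\ell}\oplus\underbrace{C\oplus\dots\oplus C}_{N}.$$

Call the copies of $u$ **landmarks**. Reset $V$ so that it holds from the $a$-th landmark to point $i$ of the $j$-th copy of $C$ exactly when the $a$-th bit of address $(j,i)$ is 1.

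Let $Q_{\sigma,N}$ sample independently from $G$. It spreads probability $1/N$ evenly over the first $s$ points and the remainder evenly over the other $kN$. Using a computable enumeration $\sigma_1,\sigma_2,\dots$ of the nonempty models, put

$$Q=\sum_{m\ge1}\sum_{N\ge2}\frac{2^{-m}}{N(N-1)}\,Q_{\sigma_m,N}.$$

This is a computable exchangeable probability measure.

For $I\in[k]^N$, let $\tau_I$ be $G$ with point $I_j$ deleted from the $j$-th copy of $C$, for every $j$. Apart from $V$, this is a sum of models. So $\tau_I$ is a model. It extends $\sigma$ and has size $n=s+(k-1)N$. Different $I$ give different data sequences, because the addresses are recorded. For fixed $\sigma$,

$$Q_{\sigma,N}(\tau_I)\ge(sN)^{-s}\left(\frac{1-1/N}{kN}\right)^{(k-1)N},$$

and hence

$$Q(\tau_I)\ge e^{-O(\log^2N)}(kN)^{-(k-1)N}.\tag{1}$$

*Step 3: populations that obey the law.* Sample from any model $A$, and condition on the first $s$ draws. The draws in the landmark positions give each element of $A$ an $\ell$-bit string, by means of $V$. Write the probability of address $(j,i)$ as $q_jp_{j,i}$, where each $p_j$ is a probability vector and $\sum_jq_j\le1$.

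Consider $k-1$ independent draws conditioned to have the addresses $(j,h)$, $h\ne i$, in order. Let $t_{j,i}$ be the probability that they form $C_i$. Set it to zero if one of these addresses has probability zero.

I claim that $\sum_i t_{j,i}\le k-1$. If some address $(j,h)$ has probability zero, at most one term is nonzero. Otherwise, draw one element independently at each of the $k$ addresses. The resulting structure satisfies $\varphi$. If all $k$ of its deletions agreed with the corresponding $C_i$, it would be a filling of $C$. So at most $k-1$ agree, and taking expectations proves the claim.

The $N$ blocks of draws are independent. So the conditional probability of obtaining some $\tau_I$ is at most

$$\prod_{j=1}^N\Big(q_j^{\,k-1}\sum_i t_{j,i}\prod_{h\ne i}p_{j,h}\Big)\le N^{-(k-1)N}\beta^N,$$

where I used $\prod_jq_j\le N^{-N}$.

*Step 4: the posterior.* Let $P$ be an exchangeable prior. By lemma A.1, one of the $k^N$ sequences $\tau_I$ satisfies

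$$P(\tau_I\cap|\varphi|)\le k^{-N}N^{-(k-1)N}\beta^N.$$

Put $c=k^{-1}\log(1/\gamma)$. If $r_n(P,Q)\le cn$ for large $n$, then (1) gives

$$P(\varphi\mid\tau_I)\le e^{cn+O(\log^2N)}\gamma^N=e^{O(\log^2N)}\gamma^{N/k}\longrightarrow0.$$

Since $\sigma$ was arbitrary, lemma A.2(a) applies. □

### A.4 Proof of the Dichotomy: Laws That Amalgamate

I use three standard results.

*The Aldous–Hoover theorem* (Crane and Towsner 2018, theorem 2.8). Every exchangeable probability measure on streams can be generated from independent variables attached to the finite sets of positions. These are a uniform $\alpha\in[0,1]$ for the empty set, a uniform $\xi_i\in[0,1]$ for each $\{i\}$, and a variable $\zeta_S$ for each larger set $S$. Here $\zeta_S$ consists of a uniform number and a uniform ordering of $S$. Each atomic fact is given by a fixed Borel function of the variables attached to the subsets of its arguments.

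Such a stream remains exchangeable if we restrict $\alpha$ or change the common distribution of the $\xi_i$.

*Hoeffding's bound* (1963, section 5). For a bounded symmetric function $f$ of $k$ arguments, let $U_n(f)$ be its average over the $k$-element subsets of $\xi_1,\dots,\xi_n$. Then

$$\mathbb E\exp\big(\lambda\lfloor n/k\rfloor U_n(f)\big)\le\big(\mathbb Ee^{\lambda f}\big)^{\lfloor n/k\rfloor}.$$

*McDiarmid's inequality* (1989). Suppose a function of independent variables changes by at most $c_i$ when its $i$-th argument changes. Then it falls at least $t$ below its mean with probability at most $\exp(-2t^2/\sum_ic_i^2)$.

**Lemma A.3 (Domination).** *Let $\varphi$ be any law, $Q$ an exchangeable probability measure, and $\varepsilon>0$. There is an exchangeable measure $\mu$ of mass at most $\varepsilon$ such that*

$$\mu(\sigma)\ge Q(\sigma\smallsetminus|\varphi|)$$

*for all sufficiently large models $\sigma$ of $\varphi$.*

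*Proof.* Take $k\ge2$ at least the number of variables in $\varphi$, and represent $Q$ as above. Let $h(\alpha,u_1,\dots,u_k)$ be the probability that $X_k$ violates $\varphi$, given $\alpha$ and $\xi_i=u_i$ for $i\le k$. This is symmetric in the $u_i$. Let $\delta(\alpha)$ be its integral over them. If $\delta(\alpha)=0$, then $\varphi$ holds almost surely given $\alpha$.

For $m$ a power of two, divide $[0,1]$ into $m$ equal intervals. Let $h_m(\alpha,\cdot)$ be the average of $h(\alpha,\cdot)$ on each resulting box. For every $\alpha$, the error $\eta_m(\alpha)=\int|h-h_m|$ tends to zero. Choose, in this order:

- $\delta_0\in(0,1)$ with $\Pr(0<\delta(\alpha)<\delta_0)<\varepsilon/4$;
- $\eta\in(0,1)$ with $2\eta^{\delta_0/4}\le e^{-3k}$;
- $m\ge2$ with $\Pr(\eta_m(\alpha)>\eta)<\varepsilon/4$.

Call $\alpha$ **good** if $\delta(\alpha)\ge\delta_0$ and $\eta_m(\alpha)\le\eta$. Let $\mu_1$ be the part of $Q$ on which $\delta(\alpha)>0$ and $\alpha$ is not good. Its mass is less than $\varepsilon/2$.

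Put $\rho=\delta_0/(4km)$. Suppose $\alpha$ is good, $n\ge4k^2/\delta_0$, and $X_n$ satisfies $\varphi$. Then at least one of the following holds:

(i) some interval contains a fraction greater than $1/m+\rho$ of $\xi_1,\dots,\xi_n$;

(ii) $U_n(|h-h_m|)\ge\delta_0/4$;

(iii) $U_n(h)\ge\delta_0/4$, although no $k$-element subset of $[n]$ violates $\varphi$.

Indeed, if (i) fails, the interval frequencies are within $m\rho$ of uniform in total variation. Then $U_n(h_m)\ge\delta_0-km\rho-k^2/n\ge\delta_0/2$, which implies (ii) or (iii).

*Covering (ii) and (iii).* Fix a good $\alpha$. Apply Hoeffding's bound with $f=|h-h_m|$ and $e^\lambda=1/\eta$. Since $\mathbb Ee^{\lambda f}\le1+e^\lambda\mathbb Ef\le2$, event (ii) has probability at most

$$(2\eta^{\delta_0/4})^{\lfloor n/k\rfloor}\le e^{3k-3n}.$$

Next condition on the $\xi_i$ as well. The fraction of $k$-element subsets that violate $\varphi$ has mean $U_n(h)$. Changing $\zeta_S$ alters it by at most $(k/n)^{|S|}$, and only sets with $2\le|S|\le k$ matter. The squares of these bounds sum to $O(n^{-2})$. By McDiarmid's inequality, (iii) has probability at most $e^{-c'n^2}$, where $c'>0$ depends only on $k$ and $\delta_0$.

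For $\sigma$ of size $n$, let $H(\sigma)$ be the probability that $\alpha$ is good, that (ii) or (iii) holds, and that $X_n=\sigma$. This is invariant under isomorphism, and $\sum_{|\sigma|=n}H(\sigma)\le e^{-2n}$ for large $n$. Define

$$\mu_2=\sum_{n\ge n_0}\frac{n^n}{n!}\sum_{|\sigma|=n}H(\sigma)B_\sigma.$$

Since $n^n/n!\le e^n$, its mass is below $\varepsilon/4$ for large $n_0$. Each of the $n!$ ways of drawing every point once has probability $n^{-n}$ and produces a given $\sigma$ from one isomorphic copy of it. Hence $\mu_2(\sigma)\ge H(\sigma)$ whenever $|\sigma|\ge n_0$.

*Covering (i).* For each interval $J$, obtain $Q_J$ from $Q$ by changing the distribution of the $\xi_i$. The new distribution gives $J$ probability $1/m+\rho$ and has constant density on $J$ and on its complement.

When (i) holds for $J$, the likelihood ratio of $\xi_1,\dots,\xi_n$ is at least $e^{\kappa n}$. Here $\kappa>0$ is the relative entropy of a coin of bias $1/m+\rho$ with respect to one of bias $1/m$. Therefore

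$$\Pr\big(\text{(i) and }X_n=\sigma\big)\le e^{-\kappa n}\sum_JQ_J(\sigma).$$

For large $n$ this is at most $\mu_3(\sigma)$, where $\mu_3=\frac{\varepsilon}{4m}\sum_JQ_J$. Take $\mu=\mu_1+\mu_2+\mu_3$. □

*Proof of theorem 5.1, part 1.* Let $\mu^{(j)}$ be given by lemma A.3 with mass at most $\varepsilon2^{-j}/j$, and put $\mu=\sum_jj\mu^{(j)}$. Its mass is at most $\varepsilon$. For each $j$, all sufficiently large models satisfy $\mu(\sigma)\ge jQ(\sigma\smallsetminus|\varphi|)$.

Now repair each stream, treating the finite sets $S$ by recursion on their size. (This is a local repair in the spirit of Austin and Tao (2010). Filling by size is the usual way of exploiting amalgamation.) Suppose the proper subsets of $S$ already satisfy $\varphi$. Keep the original facts whose arguments make up exactly $S$ if the result on $S$ satisfies $\varphi$. Otherwise choose a filling uniformly at random, independently of all other choices.

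This procedure respects permutations and always produces a stream in $|\varphi|$. It leaves $X_n$ unchanged whenever $X_n$ is a model. So the image $\mu'$ of $\mu$ is exchangeable, is concentrated on $|\varphi|$, and satisfies $\mu'(\sigma)\ge\mu(\sigma)$ on models.

Let $P$ be the normalization of $Q+\mu'$. Then $P\ge(1-\varepsilon)Q$. For each $j$, the odds against $\varphi$ are at most $1/j$ on all sufficiently large models. □

### A.5 Proofs for Laplace's Rule and for a Single Hypothesis

Let $M_{n,m}$ be the event that no two of the first $n$ observations are friends and their enmities form exactly $m$ disjoint pairs.

**Lemma A.4.** *If $A$ satisfies the enemy law, then $B_A(M_{n,m})\le(2/3)^m$.*

*Proof.* Partition $A$ into a sequence of cells. While some unassigned element has an enemy, choose an element of $A$ with the most unassigned enemies, and let those enemies be the next cell. Make the remaining elements singleton cells. Each cell consists of mutual friends. By the greedy choice, an element has no more enemies in later cells than there are elements in its own cell.

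Let $J$ be a set of disjoint ordered pairs from $[n]$. Call the members of each pair its leader and its follower. Define two events. Both require that all non-followers be drawn from different cells. In addition:

- $Y_J$ requires each follower to be an enemy of its leader and to lie in a later cell;
- $Z_J$ requires each follower to lie in its leader's cell.

Conditioning on the non-followers shows that $B_A(Y_J)\le B_A(Z_J)$.

On $M_{n,m}$ all draws lie in different cells. So every subset of the $m$ enemy pairs, ordered by cell, is a $J$ for which $Y_J$ holds. The weights $2^{-|J|}$ of those subsets sum to $(3/2)^m$. Consequently,

$$(3/2)^mB_A(M_{n,m})\le\sum_J2^{-|J|}B_A(Y_J)\le\sum_J2^{-|J|}B_A(Z_J).$$

The event $Z_J$ is the same for all $2^{|J|}$ orientations of the pairs. So the last sum is the probability that no cell receives three or more draws, which is at most 1. □

*Proof of theorem 5.3.* Let $\varphi$ be the enemy law and $\sigma$ a model of size $s$. Extend it by making observations $s+20i-1$ and $s+20i$ enemies, for each $i\ge1$. Every new observation is its own friend, and all other new pairs are strangers. The resulting stream $X$ obeys $\varphi$.

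Put $n'=n-s$ and $m=\lfloor n'/20\rfloor$. The event $M_{n',m}$ contains at least $(n'-2m)^{2m}/(2^mm!)$ isomorphic models. Apply lemmas A.1 and A.4 to the last $n'$ observations. By exchangeability,

$$P(X_n\cap|\varphi|)\le\frac{(2/3)^m\,2^mm!}{(0.9n')^{2m}}.$$

Let $a$, $b$, and $d$ count the pairs of enemies, friends, and strangers in $X_n$, and let $\nu=\binom n2$. Then $a\ge m$ and $a+b=m+O(1)$. For $n\ge4$,

$$\Lambda(X_n)=\frac{2\,a!\,b!\,d!}{(\nu+2)!}\ge n^{-O(1)}\,m!\left(\frac2{n^2}\right)^m.$$

Other Dirichlet parameters change this probability only by a factor polynomial in $n$. Since $(2/3)/0.81<0.83$, for large $n$ we have

$$P(\varphi\mid X_n)\le n^{O(1)}\,e^{n/200}\,(0.83)^{n/20}.$$

This tends to zero exponentially, because $\log(1/0.83)/20>0.009$. Lemma A.2(a) gives the last claim. □

*Proof of theorem 5.4.* Let $F$ be binary and $T$ ternary. The law $\theta$ says that $F$ is an equivalence relation and that, for each $v$, the relation $T(v,\cdot,\cdot)$ is symmetric and transitive. It also says that no class of $T(v,\cdot,\cdot)$ meets four $F$-classes.

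The population contains a disjoint copy of every nonempty model of $\theta$. It also contains *maps* $v_1,v_2,\dots$ and *residents*, which are the sequences $z\in\prod_N[N]$. On maps and residents, $F$ is identity. For residents, $T(v_N,z,z')$ holds exactly when $z_N=z'_N$. No further facts hold.

Under $W$, each draw is a resident with probability $0.9$, and its coordinates are then independent and uniform. It is $v_N$ with probability $0.05/(N(N+1))$. The remaining probability is spread over the points of the finite models, each receiving a positive share.

Fix a model $\sigma$. Let $\tau_N$ extend it disjointly by one map and $3N$ distinct residents, which the map divides into $N$ consecutive triples. Then $\tau_N$ is a model. For some $c_\sigma>0$,

$$W(\tau_N)\ge c_\sigma N^{-2}(0.9)^{3N}\frac{N!}{N^{3N}}\ge c_\sigma N^{-2}(0.26)^NN^{-2N}.$$

Now sample from any model of $\theta$, and condition on the draw $v$ in the map's position. Consider a class of $T(v,\cdot,\cdot)$ with probability $q$. Three draws fall in it and in different $F$-classes with probability at most $3!(q/3)^3=2q^3/9$. For any $N$ distinct classes, $\prod q^2\le N^{-2N}$. The sum of $\prod q$ over all ordered choices of classes is at most 1. Lemma A.1 therefore gives

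$$P(\tau_N\cap|\theta|)\le(2/9)^NN^{-2N}.$$

Since $2/9<0.26$, the inequality $P\ge wW$ implies $P(\theta\mid\tau_N)\to0$. Apply lemma A.2(a). □

### A.6 Proofs for the Price of Induction

*Proof of theorem 6.1, parts 1–3.* One construction serves for all three. Take a finite or infinite list of laws $\varphi_i$, with penalties $c_i>0$ that sum to at most 1. Let $v(G)$ be the total penalty of the laws that $G$ violates. Take $1/2\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$, and put $a_N=\varepsilon_1\cdots\varepsilon_{N-1}$. Define

$$P=\frac1Z\sum_{N\ge1}a_N\sum_{|G|=N}e^{-Nv(G)}Q(G)B_G.$$

The normalizing constant satisfies $Z\le2$. For $\sigma$ of size $n$, keep only the terms with $N=n$ in which each point is drawn once. They give $P(\sigma)\ge\frac12a_ne^{-n}Q(\sigma)\,n!/n^n$. So $P$ is an exchangeable prior, and

$$r_n(P,Q)\le\log2+2n+\log(1/a_n).\tag{2}$$

Suppose $\sigma$ satisfies $\varphi_i$. Condition on $\sigma$ and also on which of the $n$ draws were the same element of $G$. Say that $j$ distinct elements were drawn, and that they form the structure $H$ in order of first appearance. Then $H$ satisfies $\varphi_i$.

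Populations of size $j$ satisfy $\varphi_i$ and contribute the unnormalized weight

$$j!\,j^{-n}a_je^{-jv(H)}Q(H).$$

A larger population that contains $H$ and violates $\varphi_i$ has penalty at least $v(H)+c_i$. By exchangeability of $Q$, those of size $N$ contribute at most

$$\frac{N!}{(N-j)!}\,N^{-n}a_Ne^{-j(v(H)+c_i)}Q(H).$$

Use $a_{j+d}\le a_j\varepsilon_j^d$ and $\sum_{d\ge0}\binom{j+d}j\varepsilon^d=(1-\varepsilon)^{-j-1}$. The conditional odds against $\varphi_i$ are then at most

$$b_j\left(\frac j{j+1}\right)^n,\qquad b_j=e^{-jc_i}\big((1-\varepsilon_j)^{-j-1}-1\big).$$

If $b_j\to0$, the supremum of this bound over $j$ tends to zero with $n$. Averaging over the patterns of repetition then shows that $P$ is enumeratively inductive for $\varphi_i$. Likewise, if every $b_j<1$, then $P$ is never counterinductive for it. It remains to choose the parameters.

1. List only the given law, with $c_1=1$ and $\varepsilon_j=1/4$. Then $b_j\le(4/3)^{j+1}e^{-j}$, which is below 1 and tends to zero. By (2), $r_n\le4n$.
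2. List all laws, with $c_i=2^{-i}$ and $\varepsilon_j=\min\{1/2,\ 1/\inf_{m\ge j}g(m)\}$. Then $\log b_j\le-jc_i+2(j+1)\varepsilon_j\to-\infty$. By (2), $r_n\le n(3+\log g(n))\le ng(n)$ for large $n$.
3. List all laws, with $c_i=2^{-i}$ and $\varepsilon_j=1/(3j+3)$. Then $b_j\le e^{-jc_i}/2$. Also $1/a_n=3^{n-1}n!$, so (2) gives the stated regret. □

For the lower bounds, suppose that $E$ and $F$ are disjoint and that $F$ and $E\cup F$ are equivalence relations. Call their classes **families** and **villages**, respectively. Let $\psi_{t,M}$ state these suppositions and add that at most $M$ villages contain more than $t$ families. This is a law: it forbids $M+1$ groups of $t+1$ mutual enemies in different villages. Let $D_{t,N}$ consist of $N$ consecutive villages, each made up of $t$ mutual enemies.

**Lemma A.5.** *For exchangeable $P$, $t\ge2$, and any possibly empty model $\sigma$ of $\psi_{t,M}$,*

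$$P\big((\sigma\sqcup D_{t,N})\cap|\psi_{t,M}|\big)\le t^M(tN)^{-N}P(\sigma\sqcup D_{t-1,N}).$$

*Proof.* Sample from a model of $\psi_{t,M}$. For a village of probability $q$, let $f_t$ be the probability that $t$ draws fall in different families within it. Always $f_t\le qf_{t-1}$.

If the village has at most $t$ families, then $f_t\le(q/t)f_{t-1}$. This is trivial if it has fewer than $t$. If its families have probabilities $p_1,\dots,p_t$, then

$$\frac{f_{t-1}}{f_t}=\frac1t\sum_i\frac1{p_i}\ge\frac tq.$$

Condition on initial draws that form $\sigma$. The probability of continuing to $\sigma\sqcup D_{t,N}$ is the sum of $\prod f_t$ over ordered choices of $N$ distinct villages not yet met. Each choice has at most $M$ villages with more than $t$ families, and has $\prod q\le N^{-N}$. Compare this term by term with the corresponding sum for $t-1$, and apply lemma A.1. □

*Proof of theorem 6.1, part 4.* Take any nonempty $\sigma$ that is divided into families and villages as above, and any $N\ge1$. Define $W_{\sigma,N}$ as follows. Each observation is independently, with probability $1/2$, a uniform draw from $\sigma$. Otherwise it is a new family in one of $N$ further villages, chosen uniformly. Let $Q^*=\sum w_\sigma2^{-N}W_{\sigma,N}$, where the $w_\sigma$ are positive and sum to 1. Since $N!\ge(N/e)^N$, there is $c_\sigma>0$ such that, for all $K$ and $N$,

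$$Q^*(\sigma\sqcup D_{K,N})\ge c_\sigma\,(2^{K+1}e)^{-N}N^{-(K-1)N}.\tag{3}$$

Let $P$ be exchangeable and generically inductive for all laws, and fix $K\ge2$. By lemma A.2(b), choose a nonempty lock $\sigma_K$ for $\chi_K=\psi_{K,0}$, and set $M_K=0$. For $t=K-1,\dots,2$, put

$$M_t=|\sigma_{t+1}|,\qquad\chi_t=\chi_{t+1}\wedge\psi_{t,M_t}.$$

Then $\sigma_{t+1}$ satisfies $\chi_t$, so it extends to a lock $\sigma_t$ for $\chi_t$.

Put $\sigma=\sigma_2$. For $2\le t\le K$, the sequence $\sigma\sqcup D_{t,N}$ satisfies $\chi_t$ and extends its lock. Lemma A.5 gives

$$P(\sigma\sqcup D_{t,N})\le2t^{M_t}(tN)^{-N}P(\sigma\sqcup D_{t-1,N}).$$

Multiplying these inequalities yields

$$P(\sigma\sqcup D_{K,N})\le c''(K!)^{-N}N^{-(K-1)N},$$

where $c''$ does not depend on $N$. Compare this with (3), at $n=|\sigma|+KN$:

$$\limsup_n\frac{r_n(P,Q^*)}n\ge\frac1K\log\frac{K!}{2^{K+1}e}.$$

The right side is unbounded in $K$. □

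*Proof of theorem 6.1, part 5.* By assumption, $P(\psi_{t,0}\mid D_{t,1})\ge1/2$. Lemma A.5, with $\sigma$ empty and $N=1$, gives $P(D_{t,1})\le(2/t)P(D_{t-1,1})$. Hence $P(D_{n,1})\le2^{n-1}/n!$. But $\Lambda(D_{n,1})=2/((\nu+1)(\nu+2))$, where $\nu=\binom n2$. Taking the logarithm of the ratio proves the claim. □

## B Discussion and Open Questions

### B.1 What the Negative Results Assume

The streams on which convergence fails have probability zero under the inquirer's own prior. So the theorems do not convict her of incoherence, and someone who is certain that sampling is random may accept her conclusions. Their force comes from Lin's standard, which evaluates an inquirer without granting that certainty.

Exchangeability here concerns infinite streams. I have not treated inquirers who allow that the data may come to an end.

### B.2 Stability

Lin's Bayesian notion of stability requires credence in the truth to be nondecreasing once it exceeds $1/2$. Theorem 6.1 uses the requirement of never being counterinductive instead. For some relational laws, *no* prior combines his stability with enumerative induction.

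To see this, let $\varphi$ forbid a three-cycle in the asymmetric part of $R$, and consider the stream on which $R$ is empty. At no stage can one further observation refute $\varphi$. So once credence in $\varphi$ exceeds $1/2$, stability prevents it from falling on any next observation. Its expected change is zero, so it cannot rise either. It thus stays constant along this stream. The constant is below 1, since later counterexamples have positive probability.

### B.3 Open Questions

The dichotomy assumes modularity and one relation that the law does not mention. I have not classified the laws when either assumption is dropped.

> (*Open Questions*) Which non-modular laws can be learned by an open-minded exchangeable prior? Can transitivity be so learned when $R$ is the only relation recorded? Can one exchangeable prior learn all laws with linear regret against Laplace's measure?
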